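# Hierarchical Mixtures-of-Experts for Exponential Family Regression Models: A Short Proof of the Approximation and Consistency Results

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorems of Jiang and Tanner on hierarchical mixtures-of-experts (HME). With $m$ generalized linear experts and $s$ predictors, a smooth regression density can be approximated at rate $O(m^{-2/s})$ in $L_p$ and at rate $O(m^{-4/s})$ in Kullback-Leibler divergence, and maximum likelihood estimates the mean response consistently. The error is bounded pointwise by a second moment of the gates. For logistic gates, one application of Jensen's inequality bounds this moment, so there is no need to show that the gates converge to indicator functions. The argument uses one explicit layer of gates, gives the rate in the supremum norm, and allows any distribution of the predictor.

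## 1 Introduction

A mixture-of-experts [Jacobs, Jordan, Nowlan and Hinton (1991)] averages several regression models with weights, called gates, that vary with the predictor. In the HME model of Jordan and Jacobs (1994), the gates are generated by a tree. Two basic questions are how many experts a given accuracy requires, and whether fitting the model recovers the truth.

Zeevi, Meir and Maiorov (1998) treated linear experts fitted by least squares. Jiang and Tanner (1998) stated approximation rates and a consistency theorem for generalized linear experts fitted by maximum likelihood, and developed the theory in Jiang and Tanner (1999a, 1999b, 1999c), where single-layer networks are also covered. Their method is to partition the predictor space, approximate the target on each cell, and prove that logistic gates can approach the indicators of the cells in $L_p$. Mendes and Jiang (2011) and Nguyen, Nguyen, Chamroukhi and McLachlan (2021) also work through indicators, and our description of the 1999 proofs relies on their accounts.

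Convergence to indicators is more than the problem requires. Let expert $J$ use the tangent plane of the target at a point $\xi_J$. For any gates $g_J$, the error at $\mathbf x$ is then at most a constant times

$$D(\mathbf x)=\sum_J g_J(\mathbf x)\,|\mathbf x-\xi_J|^2 .$$

Gates proportional to $\exp(-\tau|\mathbf x-\xi_J|^2)$ are logistic, and for them Jensen's inequality gives

$$D(\mathbf x)\le \min_J|\mathbf x-\xi_J|^2+\frac{\log m}{\tau}.$$

Placing the $\xi_J$ on a grid yields the rate $m^{-2/s}$.

The ingredients have been used elsewhere. These gates appear in Norets (2010, Section 4), where they imitate indicators. Closest to our use is Shi and Liao (2026, Lemma 1), who combine them with constant experts to approximate Hölder functions of order at most one uniformly. Controlling a positive approximation scheme by its second moment is classical [Korovkin (1960)]. The trade-off between $D$ and entropy underlies the approximants of Arroyo and Ortiz (2006), and the bound just displayed is the standard one for the mean energy of a Gibbs distribution. We also use the comparison of Kullback-Leibler (KL) and $L_2$ distances for densities bounded below [see Zeevi and Meir (1997)] and the basic inequality of empirical risk minimization [see Vapnik (1998)]. Our contribution is to reduce the Jiang–Tanner theorems to these elementary facts, each of which is proved below.

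## 2 Notation and Definitions

### 2.1 The Target Densities

The predictor $\mathbf x$ has a Borel probability distribution $\kappa$ on $\Omega=[0,1]^s$. The response $y$ lies in a set $A\subset\mathbb R$ carrying a measure $\lambda$. Fix a positive continuous function $\pi(u,y)$ that is continuously differentiable in $u\in\mathbb R$ and is a $\lambda$-probability density in $y$. Its mean is $\psi(u)$. Its second moment $\upsilon(u)$ is assumed finite and continuous, and we put $V=\max_{|u|\le1}\upsilon(u)$.

Let $W_2^\infty$ consist of the twice continuously differentiable $h:\Omega\to\mathbb R$ with

$$\sum_{|\mathbf k|\le2}\|\partial^{\mathbf k}h\|_\infty\le1, \tag{1}$$

the sum being over multi-indices. The target class $\Phi$ consists of the densities $\varphi(\mathbf x,y)=\pi(h(\mathbf x),y)$ with $h\in W_2^\infty$. The true mean response is $\mu(\mathbf x)=\psi(h(\mathbf x))$.

### 2.2 The HME Densities

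A *structure* with $\ell$ layers is a product $\Lambda=A_1\times\dots\times A_\ell$ of nonempty finite sets of positive integers. Its elements label the experts. A *gating class* provides, for each $\Lambda$, a family of *gating vectors* $(g_J(\mathbf x;\mathbf v))_{J\in\Lambda}$ whose entries are continuous, nonnegative and sum to one. An HME density is

$$f_\theta(\mathbf x,y)=\sum_{J\in\Lambda}g_J(\mathbf x;\mathbf v)\,\pi(\alpha_J+\beta_J^T\mathbf x,\,y),\qquad \theta=(\mathbf v,(\alpha_J,\beta_J)_{J\in\Lambda}),$$

and its mean response is $\mu_\theta(\mathbf x)=\int yf_\theta\,d\lambda$.

The coefficients $\alpha_J$ and $\beta_J$ range over compact sets $\Theta_\alpha$ and $\Theta_\beta$. Jiang and Tanner (1998) leave these unspecified, but they must be large enough: if both were $\{0\}$, the only HME density would be $\pi(0,y)$. We take them to contain $[-1,1]$ and $\{\beta:\sum_q|\beta_q|\le1\}$, respectively. Let $H\supset[-1,1]$ be a compact interval containing all the values $\alpha+\beta^T\mathbf x$.

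Given a set $\mathcal S$ of structures, $\mathcal S\cap\mathcal J_m$ denotes those with at most $m$ experts, and $\Pi_{m,\mathcal S}$ the HME densities they generate. We consider only those $m$ for which these sets are nonempty.

### 2.3 Method of Fitting

The data $(\mathbf X_i,Y_i)$, $i\le n$, are i.i.d. with law $\varphi\,d\kappa\,d\lambda$. For a fixed positive measurable function $\varphi_0$, put

$$L_n(\theta)=\frac1n\sum_{i=1}^n\log\frac{f_\theta}{\varphi_0}(\mathbf X_i,Y_i),\qquad L_\infty(\theta)=\int\varphi\log\frac{f_\theta}{\varphi_0}\,d\kappa\,d\lambda .$$

For each structure $\Lambda$, let $\hat\theta_n$ be any measurable maximizer of $L_n$ over a compact parameter set $\bar B_\Lambda$. Errors are measured by

$$\mathrm{KL}(f,\varphi)=\int\varphi\log\frac\varphi f\,d\kappa\,d\lambda,\qquad \|f-\varphi\|_\varphi^2=\int(f-\varphi)^2\varphi\,d\kappa\,d\lambda,$$

$$R(\theta)=\int(\mu_\theta-\mu)^2\,d\kappa,\qquad(\mathrm{MSE})_{n,\Lambda}=\mathrm E\,R(\hat\theta_n).$$

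### 2.4 A Technical Definition

**Definition 1** *(Spread).* Given *nodes* $\xi_J\in\Omega$, $J\in\Lambda$, let $d_J(\mathbf x)=|\mathbf x-\xi_J|^2$ be the squared Euclidean distances. The *spread* of a gating vector about these nodes is the function $D=\sum_Jg_Jd_J$.

The spread does not involve the target. Since $d_J\le s$ on $\Omega$, we always have $0\le D\le s$.

## 3 Results and Conditions

The conditions and theorems are numbered as in Jiang and Tanner (1998). We omit some of their assumptions that the proofs do not use, such as absolute continuity of $\kappa$ and continuity of $L_\infty$. Throughout, $1\le p\le\infty$.

**Condition 1** *(Search Set).* $\bar B_\Lambda$ contains a point $\theta^{\rm LS}$ that minimizes $\|f_\theta-\varphi\|_\varphi$ over all parameters of the structure $\Lambda$.

**Condition 2** *(Uniform Convergence).* $\Delta_n=\sup_{\theta\in\bar B_\Lambda}|L_n(\theta)-L_\infty(\theta)|\to0$ almost surely.

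**Condition 3** *($A_{\mathcal S,p}$).* There are constants $c_0,M_2$, structures $\Lambda_\nu\in\mathcal S$ of cardinalities $m_\nu$ with $1<m_{\nu+1}/m_\nu<M_2$, and measurable partitions $(Q_J^{(\nu)})_{J\in\Lambda_\nu}$ of $\Omega$, such that for each $\nu=1,2,\dots$:

(a) every $Q_J^{(\nu)}$ has diameter at most $c_0m_\nu^{-1/s}$;

(b) for every $\varepsilon>0$, some gating vector on $\Lambda_\nu$ satisfies $\max_J\|g_J-\chi_J\|_{L_p(\kappa)}\le\varepsilon$, where $\chi_J$ is the indicator of $Q_J^{(\nu)}$.

**Condition 4** *(Bounded Derivative).* $|\partial_u\pi|\le M_1$ on $H\times A$, for some $M_1<\infty$.

**Condition 5** *(Two-Sided Bound).* $M_3\le\pi\le M_1$ on $H\times A$, for some $M_3>0$ and $M_1<\infty$.

When both of the last two conditions hold, we use a common $M_1$. The main theorem gives the approximation rate.

**Theorem 1** *(Approximation Rate). Assume $A_{\mathcal S,p}$ and Condition 4. There is a constant $c$ such that, for all $m$ and all probability measures $\sigma$ on $\Omega\times A$ with $\mathbf x$-marginal $\kappa$,*

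$$\sup_{\varphi\in\Phi}\ \inf_{f\in\Pi_{m,\mathcal S}}\|f-\varphi\|_{L_p(\sigma)}\le c\,m^{-2/s}.$$

In KL divergence the rate is squared.

**Theorem 2** *(Rate in KL Divergence). Assume $A_{\mathcal S,2}$ and Conditions 4 and 5. There is a constant $c^*$ such that, for all $m$,*

$$\sup_{\varphi\in\Phi}\ \inf_{f\in\Pi_{m,\mathcal S}}\mathrm{KL}(f,\varphi)\le c^*m^{-4/s}.$$

In large samples, the fitted mean inherits this rate.

**Theorem 3** *(Consistency). Assume $A_{\mathcal S,2}$ and Conditions 1, 2, 4 and 5. There is a constant $\bar c$, independent of $m$ and $\varphi$, such that*

$$\limsup_{n\to\infty}\ \inf_{\Lambda\in\mathcal S\cap\mathcal J_m}(\mathrm{MSE})_{n,\Lambda}\le\bar c\,m^{-4/s}.$$

*In particular, the left side tends to zero as $m\to\infty$.*

We now turn to the gates used in practice.

**Definition 2** *(Logistic Gating Class).* This class consists of the gating vectors

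$$g_{j_1\dots j_\ell}(\mathbf x)=\prod_{q=1}^\ell\frac{\exp(\eta_{j_1\dots j_q}+\gamma_{j_1\dots j_q}^T\mathbf x)}{\sum_{k\in A_q}\exp(\eta_{j_1\dots j_{q-1}k}+\gamma_{j_1\dots j_{q-1}k}^T\mathbf x)},$$

with arbitrary intercepts $\eta\in\mathbb R$ and slopes $\gamma\in\mathbb R^s$.

The next lemma takes the place of verifying Condition 3.

**Lemma 1** *For every $m\ge1$, there is a one-layer logistic gating vector with at most $m$ entries whose spread about suitable nodes satisfies $D(\mathbf x)\le(s+1)m^{-2/s}$ for all $\mathbf x\in\Omega$.*

**Corollary 1** *For the logistic gating class, Theorems 1–3 hold without the hypothesis $A_{\mathcal S,p}$ whenever $\mathcal S$ contains the one-layer structures. In particular, they hold for the structures with at most $s$ layers. Moreover, under Condition 4, every $\varphi\in\Phi$ has a one-layer approximant $f$ with at most $m$ experts and*

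$$\sup_{\mathbf x,y}|f(\mathbf x,y)-\varphi(\mathbf x,y)|\le\tfrac12M_1(s+1)\,m^{-2/s}.$$

## 4 Proofs

We first bound the spread. Everything else follows from that bound.

### 4.1 Gates with Small Spread

**Proof of Lemma 1.** Let $N=\lfloor m^{1/s}\rfloor\ge m^{1/s}/2$. Take as nodes the $N^s\le m$ points with all coordinates in $\{(k-\frac12)/N:1\le k\le N\}$, so that $\min_Jd_J\le s/(4N^2)\le s\,m^{-2/s}$ on $\Omega$. Put

$$g_J=\frac{e^{-\tau d_J}}{\sum_Ie^{-\tau d_I}},\qquad\tau=m^{2/s}(1+\log m). \tag{2}$$

The factor $e^{-\tau|\mathbf x|^2}$ cancels, so these are one-layer logistic gates, with $\eta_J=-\tau|\xi_J|^2$ and $\gamma_J=2\tau\xi_J$. By Jensen's inequality,

$$e^{\tau D}\le\sum_Jg_Je^{\tau d_J}=\frac{N^s}{\sum_Ie^{-\tau d_I}}\le m\,e^{\tau\min_Jd_J}. \tag{3}$$

Hence $D\le\min_Jd_J+(\log m)/\tau\le(s+1)m^{-2/s}$. ∎

**Lemma 2** *Under $A_{\mathcal S,p}$ there is a constant $K$ such that, for each $m$, some structure in $\mathcal S\cap\mathcal J_m$ has a gating vector and nodes with*

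$$\|D\|_{L_p(\kappa)}\le K\,m^{-2/s}. \tag{4}$$

**Proof.** Since $D\le s$, the finitely many $m<m_1$ are covered by enlarging $K$. Otherwise choose $\nu$ with $m_\nu\le m<m_{\nu+1}$, so that $m_\nu>m/M_2$. Pick $\xi_J$ in $Q_J^{(\nu)}$, or anywhere in $\Omega$ if that cell is empty. Then

$$D=\sum_J\chi_Jd_J+\sum_J(g_J-\chi_J)d_J\le c_0^2m_\nu^{-2/s}+s\sum_J|g_J-\chi_J|.$$

Thus $\|D\|_{L_p(\kappa)}\le c_0^2(M_2/m)^{2/s}+sm\varepsilon$. Take $\varepsilon=m^{-1-2/s}$. ∎

### 4.2 From the Spread to the Theorems

Fix a structure $\Lambda$, a gating vector and nodes satisfying (4), with $p=2$ for Theorems 2 and 3.

**Proof of Theorem 1.** Given $\varphi=\pi(h,\cdot)$, define

$$h_J(\mathbf x)=h(\xi_J)+\nabla h(\xi_J)^T(\mathbf x-\xi_J),\qquad f(\mathbf x,y)=\sum_Jg_J(\mathbf x)\,\pi(h_J(\mathbf x),y). \tag{5}$$

By (1), $|h_J|\le1$ on $\Omega$. So $\alpha_J=h_J(0)\in\Theta_\alpha$, and (1) also gives $\beta_J=\nabla h(\xi_J)\in\Theta_\beta$. Therefore $f\in\Pi_{m,\mathcal S}$.

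Again by (1), each absolute row sum of the symmetric matrix $\nabla^2h$ is at most one, and hence so is its operator norm. Taylor's theorem gives $|h_J-h|\le d_J/2$, and by Condition 4,

$$|f(\mathbf x,y)-\varphi(\mathbf x,y)|\le M_1\sum_Jg_J(\mathbf x)\,|h_J(\mathbf x)-h(\mathbf x)|\le\tfrac12M_1D(\mathbf x). \tag{6}$$

The right side does not depend on $y$. Taking $L_p(\sigma)$ norms and using (4) proves the theorem with $c=M_1K/2$. ∎

**Proof of Theorem 2.** For $a,b>0$, Taylor's theorem in $a$ about $b$ gives

$$a\log(a/b)-a+b=\frac{(a-b)^2}{2t}=\frac{(a-b)^2a}{2ta}$$

for some $t$ between $a$ and $b$. Put $a=\varphi$ and $b=f_\theta$, for any $\theta$. By Condition 5, $M_3^2\le ta\le M_1^2$. Since $f_\theta-\varphi$ integrates to zero,

$$\frac{\|f_\theta-\varphi\|_\varphi^2}{2M_1^2}\le\mathrm{KL}(f_\theta,\varphi)\le\frac{\|f_\theta-\varphi\|_\varphi^2}{2M_3^2}. \tag{7}$$

By (4) and (6), the density (5) has $\|f-\varphi\|_\varphi\le c\,m^{-2/s}$. The theorem follows with $c^*=c^2/(2M_3^2)$. ∎

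**Proof of Theorem 3.** In the norm $\|\cdot\|_\varphi$, the density $f_{\theta^{\rm LS}}$ is at least as close to $\varphi$ as (5) is. So (7) gives $\mathrm{KL}(f_{\theta^{\rm LS}},\varphi)\le c^*m^{-4/s}$. The sum $L_\infty(\theta)+\mathrm{KL}(f_\theta,\varphi)$ does not depend on $\theta$, and $L_n(\hat\theta_n)\ge L_n(\theta^{\rm LS})$. Hence

$$\mathrm{KL}(f_{\hat\theta_n},\varphi)=\mathrm{KL}(f_{\theta^{\rm LS}},\varphi)+L_\infty(\theta^{\rm LS})-L_\infty(\hat\theta_n)\le c^*m^{-4/s}+2\Delta_n. \tag{8}$$

For every $\theta$ and $\mathbf x$, the Cauchy–Schwarz inequality gives

$$(\mu_\theta-\mu)^2\le\int y^2\varphi\,d\lambda\int\frac{(f_\theta-\varphi)^2}{\varphi}\,d\lambda\le\frac V{M_3^2}\int(f_\theta-\varphi)^2\varphi\,d\lambda .$$

Write $B=VM_1^2/M_3^2$ and integrate over $\mathbf x$. Since $|f_\theta-\varphi|\le M_1$, we get $R(\theta)\le B$. By (7), we also get $R(\theta)\le2B\,\mathrm{KL}(f_\theta,\varphi)$. Fatou's lemma applied to $B-R(\hat\theta_n)$, followed by (8) and Condition 2, now yields

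$$\limsup_n\mathrm E\,R(\hat\theta_n)\le\mathrm E\limsup_nR(\hat\theta_n)\le2Bc^*m^{-4/s}.$$

As $\Lambda\in\mathcal S\cap\mathcal J_m$ does not depend on $n$, the theorem holds with $\bar c=2Bc^*$. ∎

**Proof of Corollary 1.** The three proofs above use Condition 3 only through (4). Lemma 1 supplies (4), with $K=s+1$, for every $p$ and $\kappa$. Combining Lemma 1 with (6) gives the uniform bound. ∎

### 4.3 Remarks on the Conditions

None of the following is needed for the results above.

(i) Condition 1 refers to the unknown $\varphi$, but it served only to provide a point of $\bar B_\Lambda$ with divergence at most $c^*m^{-4/s}$. The parameter of (5) serves equally well. For logistic gates, Condition 1 can therefore be replaced by an explicit choice of search set: allow all expert coefficients in $\Theta_\alpha\times\Theta_\beta$ and all gate coefficients in $[-2s\tau,2s\tau]$, with $\tau$ as in (2).

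(ii) Jiang and Tanner's lemma that logistic gates satisfy Condition 3 can also be recovered from (2). Fix $N$ and let $\tau\to\infty$. Off a Lebesgue null set, $g_J$ tends to the indicator of the cube of side $1/N$ centered at $\xi_J$. For $p<\infty$ and absolutely continuous $\kappa$, dominated convergence gives Condition 3 with $m_\nu=\nu^s$.

(iii) Condition 5 excludes normal and Poisson responses. The gates (2) also give the KL rate for such families, as in Jiang and Tanner (1999a), without Conditions 4 and 5. Let $\pi(u,y)=\exp\{a(u)y+b(u)+r(y)\}$ with $a,b$ twice continuously differentiable. Then

$$\int\pi(u,y)\log\frac{\pi(u,y)}{\pi(w,y)}\,d\lambda=\{a(u)-a(w)\}\psi(u)+b(u)-b(w).$$

As a function of $w$, this attains its minimum value zero at $w=u$. By Taylor's theorem it is at most $C(w-u)^2$ on $[-1,1]^2$, for some constant $C$. Convexity of $-\log$ then bounds the divergence of (5) by $(C/4)\int\sum_Jg_Jd_J^2\,d\kappa$. This step is the known "upper divergence" bound [see Mendes and Jiang (2011), Lemma 3.1]. Since $(\log t)^2$ is concave for $t\ge e$, Jensen's inequality and (3) give

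$$\tau^2\sum_Jg_Jd_J^2\le\sum_Jg_J(1+\tau d_J)^2\le\Big(\log\sum_Jg_Je^{1+\tau d_J}\Big)^2\le\big(1+\log m+\tau\min_Jd_J\big)^2 .$$

Thus $\sum_Jg_Jd_J^2\le(s+1)^2m^{-4/s}$, as required.

## 5 Conclusions

We derived the approximation and consistency theorems of Jiang and Tanner from a bound on the spread of the gates. For logistic gates, the approximation theorem amounts to the two inequalities (3) and (6). For an abstract gating class, where approximation of indicators is the hypothesis, Lemma 2 is essentially the earlier triangle-inequality argument, applied to squared distances.

The proof differs from the earlier treatment in four respects. (i) For logistic gates, inequality (3) replaces the sequence of fine partitions, the passage to the limit in the gate parameters, the treatment of cell boundaries and the summation of gate errors over cells. (ii) The bound is uniform in $\mathbf x$, although no continuous gate can approximate the indicator of a cell uniformly. (iii) The single comparison (7) carries the rate to KL divergence and then back to the mean response. (iv) Consistency follows from (8) without studying the set of KL-minimizing parameters, so non-identifiability needs no separate treatment.
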